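\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}

\title{\Large A Short Proof of the Gumbel Limits for Tests of Correlation
Structures with Matrix-Valued Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlations among industries guide the diversification of a portfolio, and
\citet{chen} proposed maximum-type tests about them for matrix-valued data. Their
main result is that the one-sample and two-sample statistics have Gumbel null
limits. We give a short, self-contained proof of both limits. A single Lindeberg
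replacement compares the dependent, non-Gaussian entries directly with independent
Gaussian variables, using only Chernoff bounds for one or two entries at a time. No
moderate deviation theorem, Poisson approximation or high-dimensional central limit
theorem is needed. The estimated column covariance matrix is handled by a variance
calculation. The proof covers the full original range of dimensions, and it removes
the sparsity condition and the comparability of sample sizes from the two-sample
theorem.
\end{abstract}

\section{Introduction}

An investor who follows $p$ industries over $q$ months in several countries sees one
$p\times q$ matrix of returns per country. Two questions arise. Are the industries
correlated at all? Are their correlations the same in two groups of countries?
\citet{chen} formulate these as a {\bf one-sample test} and a {\bf two-sample test}.
They remove the temporal dependence with an estimated covariance matrix, standardize
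each sample correlation or difference of correlations, and reject when the largest
one is too large.

The critical values come from Theorems 1 and 4 of their paper, which give the null
limits. A proof has to deal with two difficulties. The maximum runs over dependent,
non-Gaussian averages whose number may be exponential in a power of the sample size,
and the whitening matrix is estimated from the same data. The goal of this article is
to prove both theorems by elementary means.

\subsection{Literature Review}

\citet{chen} use seven lemmas. They control the whitening matrix by a bilinear
variant of the Hanson--Wright inequality. For the extreme value analysis they refer to
\citet{xiali} and \citet{xcc}, which follow the method of \citet{clx}. That method
combines Bonferroni inequalities of all orders, the Gaussian approximation of
\citet{zaitsev}, and estimates of joint Gaussian tails over configurations of
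indices. See \citet{xiaowu} for related limits under dependence.

Two other routes are known for vector-valued data. When the coordinates are
independent, moderate deviation estimates can be combined with the Chen--Stein method
\citep{jiang,caijiang}. More generally, one can quote a high-dimensional central
limit theorem \citep{cck,koike,cckk} and then analyze a dependent Gaussian maximum,
as in \citet{heiny}. This gives the shortest arguments that we know, but much of the
work is then inside the quoted theorem. As Table~\ref{tab} shows, each route needs an
accurate normal approximation and a separate argument for the dependence.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
 & Normal approximation & Treatment of dependence\\\hline
\citet{jiang} & Moderate deviations & Chen--Stein method\\
\citet{clx,chen} & Zaitsev's inequality & Joint tails of all orders\\
\citet{heiny} & High-dimensional CLT & Gaussian extreme value theorem\\\hline
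This article & \multicolumn{2}{c|}{One telescoping sum and Chernoff bounds}\\\hline
\end{tabular}
\caption{Routes to the Gumbel limit of a largest sample covariance or correlation.}
\label{tab}
\end{table}

Our ingredients have earlier sources. Replacing summands one at a time is the method
of \citet{lindeberg}. It was applied to smoothed maxima by \citet{chatterjee}, and
the stability of the smoothing weights was exploited by \citet{cck}. We take the
logistic smoothing function from \citet{cckk}, who credit it to \citet{mcfadden}, note
its use by \citet{gao}, and also bound its derivatives in expectation. The sum over
pairs in \eqref{main} is of the kind introduced by \citet{berman} for Gaussian
sequences. The linearization of a sample correlation is the usual delta method.

The simplification lies in how these are combined. We replace each summand by a
Gaussian vector with \emph{independent} coordinates. The second-order Taylor terms
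then produce Berman's sum, which is so small that Chernoff bounds suffice. A Chernoff
bound also controls the smoothing error, so that no anti-concentration inequality is
required.

\subsection{The Kronecker Product Model}

We use the matrix sub-Gaussian model of \citet[Section 4]{chen}. The observations are
\begin{equation}\label{model}
X_k=A^{1/2}W_kB^{1/2},\qquad k=1,\dots,n,
\end{equation}
where the entries of the $p\times q$ matrices $W_1,\dots,W_n$ are i.i.d.\ with mean
zero and variance one, and $A=(a_{ij})$ and $B$ are positive definite. Thus
$\Cov(\mathrm{vec}\,X_k)=B\otimes A$. Let $D$ be the diagonal part of $A$. The row
correlation matrix is $R=(r_{ij})=D^{-1/2}AD^{-1/2}$.

\subsection{Roadmap}

Sections~\ref{one} and~\ref{two} recall the two statistics. Section~\ref{theory}
states the theorems and Section~\ref{concl} concludes. Complete proofs follow in the
Supplementary Material.

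\section{One-Sample Testing of Non-correlation}\label{one}

The null hypothesis $H_0$ is that $A$ is diagonal. Put
$\tilde B=(np)^{-1}\sum_kX_k'X_k$ and $\tilde X_k=X_k\tilde B^{-1/2}$, and define
\begin{gather*}
\hat a_{ij}=\frac1{nq}\sum_{k,l}(\tilde X_k)_{il}(\tilde X_k)_{jl},\qquad
\hat\theta_{ij}=\frac1{nq}\sum_{k,l}
 \big\{(\tilde X_k)_{il}(\tilde X_k)_{jl}-\hat a_{ij}\big\}^2,\\
\hat r_{ij}=\frac{\hat a_{ij}}{(\hat a_{ii}\hat a_{jj})^{1/2}},\qquad
\hat\vartheta_{ij}=\frac{\hat\theta_{ij}}{\hat a_{ii}\hat a_{jj}}.
\end{gather*}
The statistic of \citet{chen} is
\[
M_n=\max_{i<j}\frac{\hat a_{ij}^2}{\hat\theta_{ij}/(nq)}
   =\max_{i<j}\frac{\hat r_{ij}^2}{\hat\vartheta_{ij}/(nq)}.
\]
It may be given any value when $\tilde B$ is singular or a denominator vanishes. The
proof shows that this event has probability tending to zero.

\section{Two-Sample Testing of Correlation Matrix Equality}\label{two}

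Now there are two independent samples from \eqref{model}, with sizes $n_g$ and
parameters $A^{(g)},B^{(g)}$, $g=1,2$. The null hypothesis $H_0^*$ is
$R^{(1)}=R^{(2)}$. With the estimates computed within each sample, the statistic is
\[
M_n^*=\max_{i<j}\frac{(\hat r^{(1)}_{ij}-\hat r^{(2)}_{ij})^2}
{\hat\vartheta^{(1)}_{ij}/(n_1q)+\hat\vartheta^{(2)}_{ij}/(n_2q)}.
\]

\section{Theoretical Properties}\label{theory}

We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms of
a vector, $\|\cdot\|_F$ for the Frobenius norm, and $\bar\Phi$ for the standard normal
upper tail. The positive constants $c,C$ may change from line to line, and depend only
on the constants in the conditions.

\subsection{The Null Limit for Testing of Non-correlation}

The conditions are those of \citet{chen}.
\begin{itemize}
\item[(C1)] $\log p=o((nq)^{1/5})$ and $np>q$. The eigenvalues of $A$ lie in
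$[c_0^{-1},c_0]$ and those of $B$ in $[c_1^{-1},c_1]$.
\item[(C2)] Every entry $x$ of $X_k$ satisfies $\E\exp(\eta x^2)\le K$, for
constants $\eta,K>0$.
\item[(C3)] $q^3\log q\,\log^3\max(p,q,n)=o(np)$.
\end{itemize}

\begin{theorem}\label{th1}
Assume (C1)--(C3) and $H_0$. For every $t\in\RR$, as $nq,p\to\infty$,
\begin{equation}\label{gumbel}
\pr(M_n-4\log p+\log\log p\le t)\to\exp\{-(8\pi)^{-1/2}e^{-t/2}\},
\end{equation}
uniformly over the null distributions that satisfy the conditions.
\end{theorem}

\subsection{The Null Limit for Testing of Correlation Matrix Equality}

The two-sample result also uses the fourth-moment condition (C4$^*$) of \citet{chen}.
\begin{itemize}
\item[(C4)] For some $\kappa\ge1/3$, each column $\zeta$ of $X_kB^{-1/2}$ satisfies
\[
\E\zeta_i\zeta_j\zeta_l\zeta_m=\kappa(a_{ij}a_{lm}+a_{il}a_{jm}+a_{im}a_{jl})
\quad\text{for all } i,j,l,m.
\]
\end{itemize}

\begin{theorem}\label{th2}
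Assume $H_0^*$, and that each sample satisfies (C1)--(C4) with its own size $n_g$ and
its own $\kappa_g$. Then \eqref{gumbel} holds for $M_n^*$ as $n_1q,n_2q,p\to\infty$,
uniformly over the null distributions that satisfy the conditions.
\end{theorem}

\begin{remark}
Theorem~\ref{th1} is Theorem 1 of \citet{chen}, and Theorem~\ref{th2} implies their
Theorem 4. The latter assumes $n_1\asymp n_2$, in which case our conditions are their
(C1$^*$)--(C4$^*$). It also assumes a sparsity condition (C5$^*$), under which only
$o(p)$ pairs $i<j$ can have $|r_{ij}|\ge1/2$. That excludes the block and
autoregressive correlation matrices in their simulations. Theorem~\ref{th2} allows
both.
\end{remark}

\section{Conclusions}\label{concl}

Both null limits follow from one comparison with independent Gaussian variables and
one linearization. Beyond calculus and elementary probability, the proof quotes two
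textbook inequalities for sums of independent variables. We have not revisited the
results of \citet{chen} on power and support recovery.

\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

Section~\ref{proofs} derives the theorems from three lemmas, which are stated and
proved in Section~\ref{lemmas}. We argue along an arbitrary sequence of models that
satisfy the conditions with fixed constants. This gives the asserted uniformity.

Call $\xi$ \emph{sub-Gaussian} if $\E e^{c\xi^2}\le C$, and \emph{sub-exponential} if
$\E e^{c|\xi|}\le C$. We use two standard facts about independent centered variables
$\xi_1,\dots,\xi_\nu$ \citep[Proposition 2.6.1 and Theorem 2.8.1]{vershynin}. If they
are sub-Gaussian, so is $\sum v_s\xi_s$ for every unit vector $v$. If they are
sub-exponential, their average obeys Bernstein's inequality
$\pr(|\bar\xi|>x)\le2e^{-c\nu\min(x^2,x)}$. By the union bound, the largest absolute
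value of $J\ge2$ such averages is
\begin{equation}\label{bern}
O_p\big\{(\nu^{-1}\log J)^{1/2}+\nu^{-1}\log J\big\}.
\end{equation}

\subsection{Proofs of Theorems}\label{proofs}

For one sample, put $N=nq$ and $Z_k=D^{-1/2}A^{1/2}W_k$. The $N$ columns of
$Z_1,\dots,Z_n$ are i.i.d.\ copies of a centered vector $z$ with covariance $R$. A bar
denotes an average over these columns. With $d=p(p-1)/2$, define
\[
\vartheta_{ij}=\Var(z_iz_j),\qquad
\psi_{ij}=z_iz_j-\frac{r_{ij}}2(z_i^2+z_j^2),\qquad
Y=\Big(\frac{\psi_{ij}}{(1+r_{ij}^2)^{1/2}}\Big)_{i<j}\in\RR^d.
\]
The top left entries $x$ of $X_k$ and $w$ of $W_k$ satisfy
$\E(x\mid w)=(A^{1/2})_{11}(B^{1/2})_{11}\,w$, and the coefficient is at least
$(c_0c_1)^{-1/2}$. By (C2) and Jensen's inequality, $w$ is sub-Gaussian. Hence so is
each $z_i$, and the coordinates of $Y$ are centered and sub-exponential.

\medskip\noindent\textbf{Proofs of Theorems \ref{th1} and \ref{th2}}

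In the one-sample case let $M=M_n$ and $V=\sqrt N\,\overline Y$. In the two-sample
case let $M=M_n^*$, $N_g=n_gq$ and
\[
V=\frac{\overline Y^{(1)}-\overline Y^{(2)}}{(1/N_1+1/N_2)^{1/2}}.
\]
In either case $V$ is a weighted sum of independent vectors, and the squared weights
add up to one. The weights are at most $N^{-1/2}$, respectively $\max_gN_g^{-1/2}$, in
absolute value, which is $o((\log d)^{-5/2})$ by (C1). By Lemma~\ref{cov} and the null
hypothesis, the vectors share a covariance matrix that satisfies \eqref{sigma}. So
Lemma~\ref{max} applies. For $u=(4\log p-\log\log p+t)^{1/2}$ we have
\[
2d\,\bar\Phi(u)\sim\frac{p^2e^{-u^2/2}}{\sqrt{2\pi}\,u}\to(8\pi)^{-1/2}e^{-t/2}.
\]
Thus \eqref{gumbel} holds for $\|V\|_\infty^2$, and in particular
$\|V\|_\infty=O_p(\sqrt{\log p})$. Since $\vartheta_{ij}=1+r_{ij}^2$ by
Lemma~\ref{cov}, Lemma~\ref{lin} gives
\[
\sqrt M=\big\{\|V\|_\infty+o_p(1/\sqrt{\log p})\big\}\{1+o_p(1/\log p)\}.
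\]
Therefore $M=\|V\|_\infty^2+o_p(1)$, and both theorems follow.\quad$\blacksquare$

\subsection{Lemmas and Their Proofs}\label{lemmas}

Lemma~\ref{max} contains all of the extreme value analysis. It does not refer to the
matrix model.

\begin{lemma}\label{max}
Let $d\to\infty$. Let $Y_1,Y_2,\dots$ be finitely many independent centered vectors in
$\RR^d$ with sub-exponential coordinates and a common covariance matrix
$\Sigma=(\sigma_{ab})$, such that
\begin{equation}\label{sigma}
c\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le C,\qquad
\max_a\sigma_{aa}\le1,\qquad \sum_a(1-\sigma_{aa})\le C\sqrt d.
\end{equation}
Let $V=\sum_s\gamma_sY_s$, with nonrandom weights satisfying $\sum_s\gamma_s^2=1$ and
$\max_s|\gamma_s|=o((\log d)^{-5/2})$. If $2d\,\bar\Phi(u)\to\mu\in(0,\infty)$, then
$\pr(\|V\|_\infty\le u)\to e^{-\mu}$.
\end{lemma}

Lemma~\ref{cov} verifies \eqref{sigma} for the vector $Y$ of Section~\ref{proofs}.

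\begin{lemma}\label{cov}
Assume (C1), and that either $A$ is diagonal or (C4) holds. Then
$\vartheta_{ij}=1+r_{ij}^2$ for $i<j$, and $\Cov(Y)$ depends only on $R$ and satisfies
\eqref{sigma}.
\end{lemma}

Lemma~\ref{lin} removes the estimated quantities from the statistics.

\begin{lemma}\label{lin}
Under (C1)--(C3),
\[
\max_{i<j}|\hat r_{ij}-r_{ij}-\overline{\psi_{ij}}|=o_p\{(N\log p)^{-1/2}\},\qquad
\max_{i<j}|\hat\vartheta_{ij}-\vartheta_{ij}|=o_p(1/\log p).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{max}}

Since $\bar\Phi(u)\sim e^{-u^2/2}/(\sqrt{2\pi}\,u)$, we have $u^2\sim2\log d$ and
$de^{-u^2/2}=O(u)$, and the assumption on $u$ is unaffected by a shift of size
$o(1/u)$. Put
\[
\beta=(\log d)^{5/6},\qquad\delta=(\log d)^{-2/3}=o(1/u).
\]
Then $u\le\beta$ for large $d$, and $\beta^3\max_s|\gamma_s|\to0$.

Let the $G_s$ be independent $N(0,\mathrm{diag}\,\Sigma)$ vectors, independent of the
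$Y_s$, and put $G=\sum_s\gamma_sG_s$. Then
\begin{equation}\label{indep}
\pr(\|G\|_\infty\le u)=\prod_a\{1-2\bar\Phi(u/\sqrt{\sigma_{aa}})\}\to e^{-\mu}.
\end{equation}
Indeed, each tail probability here is at most $\bar\Phi(u)=O(1/d)$. All but $Cd^{3/4}$
indices have $1-\sigma_{aa}\le d^{-1/4}$, and for those it is $\{1+o(1)\}\bar\Phi(u)$
uniformly.

\smallskip\emph{Step 1: Chernoff bounds.}
Call $U$ a \emph{hybrid} if it is a sum over $s$ whose $s$th term is a fixed choice
among $\gamma_sY_s$, $\gamma_sG_s$ and $0$. Let $v$ have at most two nonzero entries,
each at most $u$ in absolute value. Applying $e^y\le1+y+y^2/2+|y|^3e^{|y|}$ to each
term of $v'U$ gives, for large $d$,
\[
\log\E e^{v'U}\le\tfrac12\Var(v'U)+Cu^3\sum_s|\gamma_s|^3=\tfrac12\Var(v'U)+o(1).
\]
Now $\Var(U_a)\le1$ and $\Var(U_a\pm U_b)\le2(1+|\sigma_{ab}|)$. Summing over signs,
we obtain for $0\le\lambda\le u$ and $a\ne b$
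\begin{equation}\label{chernoff}
\E e^{\lambda|U_a|}\le Ce^{\lambda^2/2},\qquad
\E e^{\lambda(|U_a|+|U_b|)}\le Ce^{\lambda^2(1+|\sigma_{ab}|)}.
\end{equation}

\emph{Step 2: Smoothing.}
For $x\in\RR^d$ define
\[
h(x_a)=e^{\beta(x_a-u)}+e^{\beta(-x_a-u)},\qquad
F(x)=\frac1{1+\sum_ah(x_a)},\qquad \pi_a(x)=h(x_a)F(x).
\]
If $\|x\|_\infty>u+\delta$, then $F(x)\le e^{-\beta\delta}$. If
$\|x\|_\infty\le u-\delta$, then
\[
1-F(x)\le\sum_ah(x_a)\le2e^{-(\beta-u)\delta}\sum_ae^{u(|x_a|-u)}.
\]
At a hybrid, the last sum has mean at most $Cde^{-u^2/2}=O(u)$ by \eqref{chernoff}.
Since $(\beta-u)\delta\sim(\log d)^{1/6}$, the right-hand side has mean $o(1)$. Hence,
for $U=V$ and $U=G$,
\begin{equation}\label{sandwich}
\pr(\|U\|_\infty\le u-\delta)-o(1)\le\E F(U)\le\pr(\|U\|_\infty\le u+\delta)+o(1).
\end{equation}

We need two derivative bounds. For $a\ne b$ and $0\le t\le1$,
\begin{equation}\label{deriv}
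|\partial_a\partial_bF|\le2\beta^2\pi_a\pi_b,\qquad
\Big|\frac{\partial^3}{\partial t^3}F(x+ty)\Big|
\le13\sum_a\pi_a(x)\,|\beta y_a|^3e^{7|\beta y_a|}.
\end{equation}
The first follows from $\partial_a\partial_bF=2h'(x_a)h'(x_b)F^3$ and
$|h'|\le\beta h$. For the second, let $\xi$ equal $\pm\beta y_a$ with probability
$F(x)e^{\beta(\pm x_a-u)}$ and $0$ with probability $F(x)$, and write
$\langle\cdot\rangle$ for expectation under this law. Then $F(x+ty)=F(x)/g(t)$ with
$g(t)=\langle e^{t\xi}\rangle$, and
\[
(1/g)'''=-g'''/g^2+6g'g''/g^3-6(g')^3/g^4.
\]
Here $|g^{(k)}|\le\langle|\xi|^ke^{|\xi|}\rangle$, and
$1/g\le\langle e^{|\xi|}\rangle$ by Jensen's inequality. For nonnegative increasing
functions of $|\xi|$, a product of means is at most the mean of the product. So
$|(1/g)'''|\le13\langle|\xi|^3e^{7|\xi|}\rangle$, as required.

Next, $\pi_a(x)\le\min\{1,h(x_a)\}\le2e^{\lambda(|x_a|-u)}$ for every
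$\lambda\in[0,\beta]$. Taking $\lambda=u/(1+|\sigma_{ab}|)$ in \eqref{chernoff} shows
that every hybrid satisfies
\begin{equation}\label{pair}
\E\,\pi_a(U)\pi_b(U)\le C\exp\{-u^2/(1+|\sigma_{ab}|)\},\qquad a\ne b.
\end{equation}

\emph{Step 3: Replacement.}
The hybrid $U^{(s)}=\sum_{k<s}\gamma_kY_k+\sum_{k>s}\gamma_kG_k$ is independent of
$(Y_s,G_s)$, and
\[
F(V)-F(G)=\sum_s\{F(U^{(s)}+\gamma_sY_s)-F(U^{(s)}+\gamma_sG_s)\}.
\]
Expand to second order around $U^{(s)}$ and take expectations. The linear terms vanish
and the diagonal quadratic terms cancel. The remaining quadratic terms are
$\frac12\gamma_s^2\sum_{a\ne b}\sigma_{ab}\E\,\partial_a\partial_bF(U^{(s)})$. The
remainders contribute at most $C\beta^3|\gamma_s|^3$, by \eqref{deriv}, independence,
$\sum_a\pi_a\le1$ and $\beta\max_s|\gamma_s|\to0$. Summing over $s$ and using
\eqref{deriv} and \eqref{pair}, we get
\begin{equation}\label{main}
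|\E F(V)-\E F(G)|\le
C\beta^2\sum_{a\ne b}|\sigma_{ab}|\,e^{-u^2/(1+|\sigma_{ab}|)}
+C\beta^3\max_s|\gamma_s|.
\end{equation}
The last term tends to zero. By \eqref{sigma}, $\sum_{a,b}\sigma_{ab}^2\le Cd$. So
$\sum_{a,b}|\sigma_{ab}|\le Cd^{3/2}$, and at most $Cd$ pairs have
$|\sigma_{ab}|>1/4$. Also $|\sigma_{ab}|\le1-c$ for $a\ne b$, because
$2c\le\sigma_{aa}+\sigma_{bb}-2|\sigma_{ab}|$. Splitting the sum at
$|\sigma_{ab}|=1/4$ and using $e^{-u^2}=d^{-2+o(1)}$ bounds the first term by
\[
d^{3/2-8/5+o(1)}+d^{1-2/(2-c)+o(1)}\to0.
\]

By \eqref{indep} at the levels $u\pm\delta$ and \eqref{sandwich}, $\E F(G)\to e^{-\mu}$.
Hence $\E F(V)\to e^{-\mu}$, and \eqref{sandwich} yields
\[
\limsup\pr(\|V\|_\infty\le u-\delta)\le e^{-\mu}\le\liminf\pr(\|V\|_\infty\le u+\delta).
\]
Applying this with $u+\delta$ and $u-\delta$ in place of $u$ proves the
lemma.\quad$\blacksquare$

\medskip\noindent\textbf{Proof of Lemma \ref{cov}}

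If $A$ is diagonal, the $z_i$ are independent and $\psi_{ij}=z_iz_j$. Then
$\vartheta_{ij}=1$ and $\Cov(Y)=I$.

Now assume (C4). By multilinearity, the column $w=A^{-1/2}\zeta$ of $W_k$ satisfies
the identity in (C4) with $I$ in place of $A$. Its entries are independent, so
$\kappa=\E w_1^2w_2^2=1$. Thus $z$ has the same second and fourth moments as $N(0,R)$.
Consequently $\Cov(Y)$ depends only on $R$, and for symmetric $Q$,
\[
\Var(z'Qz)=2\|R^{1/2}QR^{1/2}\|_F^2.
\]
In particular, $\vartheta_{ij}=1+r_{ij}^2$ and $\Var(\psi_{ij})=(1-r_{ij}^2)^2$, so
that $1-3r_{ij}^2\le\Var(Y_{ij})\le1$. The eigenvalues of $R$ lie in
$[c_0^{-2},c_0^2]$, so $\sum_jr_{ij}^2\le C$ for each $i$. Since $p\le C\sqrt d$, this
gives the last two conditions in \eqref{sigma}.

For $v\in\RR^d$, set $v_{ji}=v_{ij}$. Then $\sum_{i<j}v_{ij}\psi_{ij}=z'Qz$, where
$Q_{ij}=v_{ij}/2$ for $i\ne j$ and $Q_{ii}=-\frac12\sum_{j\ne i}v_{ij}r_{ij}$. By the
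Cauchy--Schwarz inequality, $Q_{ii}^2\le C\sum_{j\ne i}v_{ij}^2$. Hence
$\Var(z'Qz)\asymp\|Q\|_F^2\asymp\|v\|_2^2$. As $1\le1+r_{ij}^2\le2$, the eigenvalue
bounds in \eqref{sigma} follow.\quad$\blacksquare$

\medskip\noindent\textbf{Proof of Lemma \ref{lin}}

Put $L=\log\max(p,q,n)$ and $\epsilon=q\{\log q/(np)\}^{1/2}$. Conditions (C1) and
(C3) give
\[
L^5=o(N),\qquad \epsilon\sqrt q=o(L^{-3/2}).
\]
Every $O_p$ and $o_p$ below holds for the maximum over the indices involved.

\smallskip\emph{Step 1: The whitening matrix.}
Moving a scalar from $A$ to $B$ changes only the constants in (C1), so we may assume
$\tr A=p$. Then $\tilde B=B^{1/2}SB^{1/2}$, where $S=(np)^{-1}\sum_kW_k'AW_k$ has mean
$I$. By independence of the entries of the $W_k$, each entry of $S$ has variance at
most $C\|A\|_F^2/(np^2)\le C/(np)$. Therefore
\[
\E\|\tilde B-B\|_F^2\le Cq^2/(np)\to0.
\]
For symmetric matrices $P,Q$ with orthonormal eigenvectors $e_l,v_m$ and eigenvalues
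$\lambda_l,\mu_m$,
\[
\|f(P)-f(Q)\|_F^2=\sum_{l,m}\{f(\lambda_l)-f(\mu_m)\}^2(e_l'v_m)^2.
\]
Compare $f(x)=x^{-1/2}$, which is Lipschitz away from zero, with $f(x)=x$. It follows
that, with probability tending to one, $T_0=B^{1/2}\tilde B^{-1/2}$ exists and
$\|T_0-I\|_F\le C\|\tilde B-B\|_F$. Normalize it by setting
\[
T=\sqrt q\,T_0/\|T_0\|_F,\qquad\Delta=TT'-I.
\]
Since $\|T-T_0\|_F=\big|\|T_0\|_F-\sqrt q\big|\le\|T_0-I\|_F$, we have
\begin{equation}\label{T}
\|T-I\|_F=O_p(\epsilon),\qquad\|\Delta\|_F=O_p(\epsilon),\qquad\tr\Delta=0.
\end{equation}
This includes the case $q=1$, in which $\epsilon=0$ and $T=1$.

The matrices $\hat Z_k=Z_kT$ differ from the $\tilde X_k$ only by a positive rescaling
of the rows, common to all $k$. Write $\hat z$ for their columns and $\sd$ for the
empirical standard deviation over the $N$ columns. Then
\begin{equation}\label{rep}
\hat r_{ij}=\frac{\overline{\hat z_i\hat z_j}}
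 {\big(\overline{\hat z_i^2}\;\overline{\hat z_j^2}\big)^{1/2}},\qquad
\hat\vartheta_{ij}=\frac{\sd(\hat z_i\hat z_j)^2}
 {\overline{\hat z_i^2}\;\overline{\hat z_j^2}}.
\end{equation}

\emph{Step 2: The correlations.}
Because $\tr\Delta=0$, for all $i,j$, including $i=j$,
\[
\overline{\hat z_i\hat z_j}-\overline{z_iz_j}
=\frac1q\sum_{l,m}\Delta_{lm}\cdot
 \frac1n\sum_k\big\{(Z_k)_{il}(Z_k)_{jm}-r_{ij}\mathbf 1_{l=m}\big\}.
\]
The inner averages are centered, so they are $O_p(L/\sqrt n)$ by \eqref{bern}. Also
$q^{-1}\sum_{l,m}|\Delta_{lm}|\le\|\Delta\|_F$. Using \eqref{T}, and \eqref{bern} once
more, we find
\begin{equation}\label{second}
\overline{\hat z_i\hat z_j}-\overline{z_iz_j}=O_p(\epsilon L/\sqrt n)=o_p\{(NL)^{-1/2}\},
\qquad\overline{z_iz_j}-r_{ij}=O_p(\sqrt{L/N}).
\end{equation}
Expand the function $x_1/\sqrt{x_2x_3}$ in \eqref{rep} around $(r_{ij},1,1)$. This gives
\[
\hat r_{ij}-r_{ij}=\overline{\psi_{ij}}+o_p\{(NL)^{-1/2}\}+O_p(L/N),
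\]
and the first claim follows because $L^3=o(N)$.

\smallskip\emph{Step 3: The variances.}
Let $\tau=CL$ with $C$ large. By the union bound, with probability tending to one
every entry of every $Z_k$ is at most $\sqrt\tau$ in absolute value. On this event
$z_i^2z_j^2$ equals $\min(z_i^2z_j^2,\tau^2)$ in every column. The means of these two
variables differ by at most $\E(z_iz_j)^4/\tau^2=O(L^{-2})$. Moreover
$\min(z_i^2z_j^2,\tau^2)/\tau\le|z_iz_j|$ is sub-exponential. So \eqref{bern} gives
\[
\overline{z_i^2z_j^2}-\E z_i^2z_j^2=O_p(\tau\sqrt{L/N}+L^{-2})=o_p(1/L).
\]
With \eqref{second}, this shows that $\sd(z_iz_j)^2=\vartheta_{ij}+o_p(1/L)$.

On the same event, every entry of $\hat Z_k-Z_k$ is at most
$\sqrt{q\tau}\,\|T-I\|_F=o_p(1/L)$ in absolute value. Since $\sd$ is a seminorm bounded
by the root mean square, and
$\hat z_i\hat z_j-z_iz_j=(\hat z_i-z_i)\hat z_j+z_i(\hat z_j-z_j)$,
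\[
|\sd(\hat z_i\hat z_j)-\sd(z_iz_j)|
\le o_p(1/L)\Big\{\big(\overline{\hat z_j^2}\big)^{1/2}
 +\big(\overline{z_i^2}\big)^{1/2}\Big\}=o_p(1/L).
\]
Finally, $\vartheta_{ij}\le C$, and $\overline{\hat z_i^2}=1+o_p(1/L)$ by
\eqref{second}. The second claim now follows from \eqref{rep}.\quad$\blacksquare$

\end{document}
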